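\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{infTheorem}{Informal Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\nuc}[1]{\|#1\|_{\sf nuc}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{\emph{#1:}}}

\begin{document}
\title{The Computational Price of Private Matrix Completion\\ with Item Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
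We determine, up to logarithmic factors, how many users a polynomial-time algorithm needs for matrix completion and low-rank approximation under user-level joint differential privacy, when the items carry public features. With $s$ ratings per user, $d$ features and target rank $k$, the answer at constant accuracy is $k\cdot\min\{\sqrt d,\ k^{1/4}\sqrt s,\ s\}/\eps$. With unbounded time, $k\sqrt s/\eps$ users suffice, and without privacy both problems can be solved in polynomial time. Thus privacy creates a computational gap that is polynomial in the rank. The upper bound comes from a new private range finder. The lower bound assumes the bipartite planted clique conjecture, and applies to every polynomial-time jointly private algorithm that outputs a low-rank model of bounded norm. Along the way, we show under the standard planted clique conjecture that private covariance estimation has a gap of $\sqrt s$ in squared error.
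\end{abstract}

\section{Introduction}

A recommendation system fits a low-rank model to a matrix in which each of $m$ users has rated a few of $n$ items. Jain, Thakkar and Thakurta \cite{JTT} gave the first algorithm for this task that protects all the ratings of a user and has provable accuracy. They asked how the error depends, at best, on the number of users. They also stressed running time, and designed their private singular vector computation around the sparsity of the ratings.

Items usually come with public descriptions, such as genres or text embeddings. Matrix completion with such features is a standard model \cite{JD}, and public features have been used to improve the accuracy of private recommenders \cite{CKZS}. In this model we ask: \emph{Can a polynomial-time private algorithm make do with as few users as the best private algorithm?} Assuming that planted bicliques are hard to detect, the answer is \textbf{no}. We also find the size of the gap, and give an algorithm that is optimal among efficient ones.

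\mypar{Notion of privacy} As in \cite{JTT}, we use \emph{joint differential privacy} (joint DP) at the level of users. Each user receives her own row of the model, and the rows given to everyone else must together reveal little about her record. Our algorithms publish a transcript that satisfies standard DP, from which every user computes her row. Our lower bounds do not assume this structure.

\subsection{Problem definition: Matrix completion with item features}

The public features form a matrix $\Phi\in\R^{d\times n}$ with columns of norm at most $1$. The record of user $i$ consists of a set $\Omega_i$ of at most $s$ items and a rating vector $x_i\in\R^n$ supported on $\Omega_i$. A record is \emph{valid} if
\[
\|x_i\|\le1\qquad\text{and}\qquad\|\Phi_{\Omega_i}\|\le1 .
\]
Here $\Phi_{\Omega_i}$ consists of the columns in $\Omega_i$, and $\|\cdot\|$ is the Euclidean or spectral norm. The empty record is valid. The case $\Phi=I$ is the model without features. We call $a_i=\Phi x_i$ the \emph{profile} of user $i$. Let $A\in\R^{m\times d}$ have rows $a_i$, and let $W=A^\top A$. Throughout, $s\le d$, $n\ge3$ and $\eps\le1$, and $C$ denotes a large absolute constant whose value may change.

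An algorithm outputs $\Theta\in\R^{m\times d}$ and gives row $\Theta_i$ to user $i$. We consider the two problems studied in \cite{JTT}, now with features.

\emph{Matrix completion.} The predicted ratings are $\Theta\Phi$, and the empirical risk is
\[
\widehat F(\Theta)=\frac1{2m}\sum_{i=1}^m\big\|{\sf P}_{\Omega_i}(\Phi^\top\Theta_i)-x_i\big\|^2 ,
\]
where ${\sf P}_{\Omega_i}$ zeroes the coordinates outside $\Omega_i$. The algorithm has \emph{excess error} $\alpha$ if, on every valid input, $\E\widehat F(\Theta)\le\widehat F(\Theta^*)+\alpha$ for all $\Theta^*$ of rank at most $k$ with rows of norm at most $1$. The output must itself have rank $O(k)$ and rows of norm $O(1)$, with constants that may depend on $\alpha$. Without a restriction of this kind, each user could simply fit her own ratings.

\emph{Low-rank approximation.} The output has rank at most $k$. The algorithm has excess error $\alpha$ if $\E\fro{\Theta-A}^2\le\fro{A_k-A}^2+\alpha m$ on every valid input, where $A_k$ is the best rank-$k$ approximation of $A$.

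\subsubsection{Our contributions}

\begin{infTheorem}[Corresponds to Theorems \ref{thm:util} and \ref{thm:hard}]
Fix a small constant $\alpha$ and let $\delta=1/m$. Let $k,s,d$ be polynomially related with $d\ge k^{1+\Omega(1)}$, and let $1/\eps$ be polynomially bounded. Assume the bipartite planted clique conjecture. Then, in the worst case over polynomially many items, the number of users that a polynomial-time $(\eps,\delta)$-joint DP algorithm needs for either problem is
\[
\widetilde\Theta\Big(\frac k\eps\cdot\min\big\{\sqrt d,\ k^{1/4}\sqrt s,\ s\big\}\Big).
\]
With unbounded time it is $\widetilde\Theta(k\sqrt s/\eps)$.
\end{infTheorem}

When there are many features and $k\le s^2$, efficiency therefore raises the exponent of the rank from $1$ to $5/4$. Our results rest on three ideas.

\mypar{Denoising a sketch} We release a noisy sketch of $W$ with $O(k)$ columns and project it onto a semidefinite relaxation of the possible sketches. The error is governed by the inner products between the features after multiplication by the noise matrix. Their fluctuations have order $\sqrt k$, and a square root gives $k^{1/4}$.

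\mypar{Planting long records in the features} A set of $s$ items has only $s\log n$ bits, which limits what a fingerprinting argument can prove. We plant a random vector of dimension about $s\sqrt k$ in the features of the items that a user rated. Her short record then serves as a key to a long one. Without the key, the planted vector is hidden from efficient algorithms.

\mypar{Fingerprinting against efficient algorithms} Indistinguishability is not enough by itself. The fingerprinting attack knows the planted vector, and it measures correlations far smaller than any distinguishing advantage that the conjecture excludes. We show that after padding with enough random items, the first two moments of any efficient algorithm's output are almost independent of the planted vector. This is all the attack needs.

\smallskip
The same method gives a gap for covariance estimation under the \emph{standard} planted clique conjecture (Theorem \ref{thm:cov}). The lower bounds use the features in an essential way. Our algorithms apply to $\Phi=I$, but whether that case has a gap remains open.

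\subsection{Comparison to prior work}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method}&\textbf{Bound on $m$}&\textbf{Time}\\\hline
Noisy covariance \cite{DTTZ}&$k\sqrt d$&polynomial\\\hline
Projection mechanism \cite{NTZ}&$k\sqrt s$&$n^{O(s)}$\\\hline
Projection onto a relaxation \cite{DNT}&$ks$&polynomial\\\hline
Private range finder (this work, $k\le s^2$)&$k^{5/4}\sqrt s$&polynomial\\\hline
Conditional lower bound (this work)&$k\min\{\sqrt d,\,k^{1/4}\sqrt s,\,s\}$&polynomial\\\hline
\end{tabular}
\caption{Users needed for low-rank approximation with constant excess error. The bounds hide $1/\eps$ and logarithmic factors. The second and third rows apply the cited methods to our model (Proposition \ref{prop:proj}).}
\label{tab}
\end{table}

Table \ref{tab} compares the bounds. The Frank--Wolfe algorithm of \cite{JTT} is built on the noisy covariance method. Chien et al.\ \cite{CJK} later obtained better rates for incoherent matrices by private alternating least squares. These papers give algorithms and do not address computational limits. Kumar et al.\ \cite{KPST} study private PCA when the covariance matrix is sparse, which differs from sparsity of the records.

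\emph{Hardness of private computation.} Cryptographic lower bounds apply to synthetic data \cite{UV}, or to queries that evaluate the decryption algorithm of a traitor-tracing scheme \cite{DNRRV,KMUW}; see \cite{Vad} for a survey. A second approach shows that private estimators are robust and transfers the hardness of robust estimation \cite{GH,CDMM}. It needs $\delta$ and the failure probability to be very small. Our bounds concern linear algebra, hold at $\delta=1/m$, and need accuracy only in expectation. We know of no earlier computational lower bound of this kind for private low-rank approximation or matrix completion. Unlike sparse PCA \cite{BR}, these problems are easy without privacy.

\emph{Sources of the techniques.} Our algorithm combines relaxed projections \cite{NTZ,DNT}, the $\ell_1$ relaxation of sparse outer products \cite{AEJL}, and randomized range finding \cite{HMT}. Its threshold is the one that appears in certifying restricted isometries \cite{DKWB}. The lower bound uses fingerprinting \cite{BUV,DTTZ} in its score form \cite{CWZ}, and the view of records as keys comes from traitor tracing \cite{DNRRV}. Gaussianization and random rotation are standard in reductions from planted clique \cite{MW,BBH}. Hiding an instance among random ones is familiar from hardness self-amplification \cite{HS}.

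\section{Background: Notions of privacy and hardness}

Two datasets are \emph{$i$-neighbors} if they consist of valid records and differ only in the record of user $i$. The matrix $\Phi$ is fixed, and privacy must hold for every $\Phi$.

\begin{definition}[Joint differential privacy \cite{KPRU}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-joint DP if for every $i$, all $i$-neighbors $\mathcal D,\mathcal D'$ and every event $E$,
\[
\Pr[\mathcal A_{-i}(\mathcal D)\in E]\le e^\eps\Pr[\mathcal A_{-i}(\mathcal D')\in E]+\delta ,
\]
where $\mathcal A_{-i}$ denotes the outputs of all users other than $i$. It is $(\eps,\delta)$-DP if this holds for the entire output.
\end{definition}

Call a testing problem \emph{hard} if no randomized polynomial-time test has both error probabilities tending to zero. As is usual in this area, we allow exact real arithmetic and Gaussian sampling.

\begin{conjecture}[Planted clique]\label{conj:pc}
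If $\kappa=o(\sqrt k)$, it is hard to distinguish the random graph $G(k,1/2)$ from the same graph with a clique added on $\kappa$ random vertices.
\end{conjecture}

\begin{conjecture}[Bipartite planted clique \cite{BB}]\label{conj:bpc}
Let $k$ and $n_0$ be polynomially related, $\kappa=o(\sqrt k)$ and $s=o(\sqrt{n_0})$. It is hard to distinguish a uniformly random matrix in $\{0,1\}^{k\times n_0}$ from one in which a random $\kappa\times s$ submatrix has been set to $1$.
\end{conjecture}

\section{Private matrix completion via range finding}

\mypar{Algorithmic ideas} We adopt the split into global and local computation from \cite{JTT}. The global component, Algorithm \ref{alg:range}, finds a subspace of dimension $r=O(k)$ that contains most of $W$. In Algorithm \ref{alg:mc}, each user takes gradient steps inside the subspaces found so far. Her gradient is always a combination of the features of her $s$ items, so the range finder applies in every round.

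The range finder uses the convex set $\mathcal K$ of matrices $U\in\R^{d\times r}$ for which there are symmetric $X\in\R^{n\times n}$ and $N\in\R^{r\times r}$ with
\begin{equation}\label{eq:K}
\begin{pmatrix}\Phi X\Phi^\top&U\\U^\top&N\end{pmatrix}\succeq0,\qquad
\sum_{j,l}|X_{jl}|\le s,\qquad \tr(\Phi X\Phi^\top)\le1,\qquad\tr N\le4 .
\end{equation}
Projection onto $\mathcal K$ is a semidefinite program. It is applied after the noise is added, so solving it only to inverse polynomial precision does not affect privacy.

\begin{algorithm}[h]
\caption{Private range finder}\label{alg:range}
\begin{algorithmic}
\STATE \textbf{Input:} profiles $a_1,\dots,a_m$ of valid records, a multiple $r$ of $4$, noise scale $\tau$
\STATE If $d\le r$, return $P=I$
\STATE Publish $Z\in\R^{d\times r}$ with i.i.d.\ $\mathcal N(0,1/r)$ entries
\STATE Let $z_i$ be the projection of $Z^\top a_i$ onto the ball of radius $2$, and let $S=\sum_ia_iz_i^\top$
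\STATE Publish $S+\tau G$, where $G\in\R^{d\times r}$ has i.i.d.\ $\mathcal N(0,1)$ entries
\STATE Let $\widehat S$ be the Frobenius projection of $S+\tau G$ onto $m\mathcal K$
\STATE Return the orthogonal projection $P$ onto the column space of $\widehat S$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Private matrix completion with item features}\label{alg:mc}
\begin{algorithmic}
\STATE \textbf{Input:} privacy parameters $(\eps,\delta)$, number of rounds $T$, sketch size $r$
\STATE $\tau\leftarrow12\sqrt{T\ln(2/\delta)}/\eps$, and $\Theta^{(0)}\leftarrow0$
\FOR{$t\in[T]$}
\STATE \textbf{Local:} $a_i^{(t)}\leftarrow\Phi\big(x_i-{\sf P}_{\Omega_i}(\Phi^\top\Theta_i^{(t-1)})\big)$
\STATE \textbf{Global:} obtain $P_t$ from Algorithm \ref{alg:range} on $a_1^{(t)},\dots,a_m^{(t)}$, and let $Q_t$ project onto the sum of the ranges of $P_1,\dots,P_t$
\STATE \textbf{Local:} $\Theta_i^{(t)}\leftarrow\Theta_i^{(t-1)}+Q_ta_i^{(t)}$
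\ENDFOR
\STATE Output $\Theta_i^{(T)}$ to user $i$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and utility analysis}

The proofs for this section are in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:priv}
Algorithm \ref{alg:mc} is $(\eps,\delta)$-joint DP.
\end{theorem}

\begin{lemma}\label{lem:range}
Let $w=\min\big\{\sqrt d,\ (r+s\sqrt r\ln n)^{1/2}\big\}$. The output of Algorithm \ref{alg:range} has rank at most $r$, and
\begin{equation}\label{eq:range}
\E\fro{(I-P)W}\le C\Big(\frac m{\sqrt r}+\sqrt{m\tau w}\Big).
\end{equation}
\end{lemma}

For comparison, and for large $k$, we record what known methods give without sketching.

\begin{proposition}[Based on \cite{NTZ,DNT}]\label{prop:proj}
Let $G\in\R^{d\times d}$ be standard Gaussian. From $W+\tau G$ one can compute $\widehat W\succeq0$ with $\tr\widehat W\le m$ and $\E\fro{\widehat W-W}^2\le Cm\tau w$. Here $w=s\sqrt{\ln n}$ is achievable in polynomial time, and $w=\sqrt{s\ln n}$ in time $n^{O(s)}{\sf poly}(m,d)$.
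\end{proposition}

\begin{theorem}[Excess error guarantee]\label{thm:util}
Let $\alpha\in(0,1)$, $T=\lceil1/\alpha\rceil$ and $r=4\lceil Ck/\alpha^4\rceil$. Take $\tau$ from Algorithm \ref{alg:mc} and $w$ from Lemma \ref{lem:range}. Suppose that
\[
m\ge Ck\tau w/\alpha^4 .
\]
Then Algorithm \ref{alg:mc} has excess error $\alpha$ for matrix completion. Its output has rank at most $Tr$ and rows of norm at most $\sqrt T$. There is also a polynomial-time $(\eps,\delta)$-joint DP algorithm with excess error $\alpha$ for low-rank approximation. Both guarantees can instead be obtained with either value of $w$ in Proposition \ref{prop:proj}, in the corresponding time.
\end{theorem}

\begin{remark}
Without privacy, we can take $P$ to be the top-$r$ eigenspace of $W$. This satisfies \eqref{eq:range} with $\tau=0$, so both problems are solvable in polynomial time for every $m$.
\end{remark}

\section{Computational lower bounds}

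In this section $k\to\infty$, and all parameters, including $1/\eps$, are polynomially bounded and efficiently computable functions of $k$. The hard inputs have polynomially many items. Each theorem rules out algorithms that have the stated guarantee for all large $k$. The proofs are in Appendix \ref{app:lower}.

\begin{theorem}[Matrix completion and low-rank approximation]\label{thm:hard}
Assume Conjecture \ref{conj:bpc}. Fix a constant $\rho\ge1$, and put
\[
D=\min\Big\{d,\ \Big\lfloor\frac{s\sqrt k}{40\ln^3k}\Big\rfloor\Big\}.
\]
Suppose that $k\le k'=o(\min\{m,D\})$ and $m=o(k\sqrt D/\eps)$. Then no polynomial-time $(\eps,1/m)$-joint DP algorithm has excess error $1/100$ against rank $k$ for either of the following:
\begin{enumerate}
\item[(a)] matrix completion, with output of rank at most $k'$ and rows of norm at most $\rho$;
\item[(b)] low-rank approximation, with output of rank at most $k'$.
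\end{enumerate}
For any polynomially bounded integer $J\ge1$, the conclusion also holds with $(k,k',m,d)$ replaced by $(Jk,Jk',Jm,Jd)$.
\end{theorem}

The case $J=1$ matches Theorem \ref{thm:util} for ranks up to $s^2/\ln^8s$. For larger ranks, take $k=\lfloor s^2/\ln^8s\rfloor$ and increase $J$. Then $\sqrt D=\widetilde\Theta(s)$, which matches the remaining case.

\begin{theorem}[Covariance estimation]\label{thm:cov}
Assume Conjecture \ref{conj:pc}. Let $d=k$, $s=\lfloor\sqrt k/\ln k\rfloor$ and $m=\lceil k^{3/2}/\eps\rceil$. No polynomial-time $(\eps,1/m)$-DP algorithm outputs, on every valid input, a symmetric matrix $\widehat W$ with
\[
\E\fro{\widehat W-W}^2\le\frac{ms}{\eps\ln^8s}.
\]
\end{theorem}

So the factor $\sqrt s$ between the two bounds in Proposition \ref{prop:proj} cannot be removed, up to logarithms.

\begin{remark}[Convex constraints]
The proof of Theorem \ref{thm:hard}(a) uses the rank only through the bound $\nuc\Theta\le\rho\sqrt{k'm}$. The theorem therefore covers the minimization of $\widehat F$ subject to $\nuc\Theta\le\sqrt{km}$ and $\max_i\|\Theta_i\|\le1$, which is a convex program.
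\end{remark}

\begin{remark}[Unbounded time]\label{rem:it}
The same proof, without features and without any conjecture, shows that $\Omega(k\sqrt s/\eps)$ users are necessary for all algorithms (Appendix \ref{app:main}). For PCA under standard DP, this bound is essentially due to \cite{DTTZ}.
\end{remark}

\section{Future directions}

The main open question is whether a gap exists when $\Phi=I$. Our hard instances have a large polynomial number of items, most of them unrated, and it would be interesting to know how small the catalogue can be. We have not determined the optimal dependence on $\alpha$. Finally, our lower bounds do not cover predictors that are not low-rank models of bounded norm.

\appendix

\section{Proofs of privacy and utility}\label{app:upper}

We use standard facts on random matrices \cite{Ver}. If $G$ is a $p\times q$ standard Gaussian matrix with $p\le q$, then $\E\|G\|\le\sqrt p+\sqrt q$. Each of the events $\|G\|>\sqrt q+\sqrt p+t$ and $\sigma_{\min}(G)<\sqrt q-\sqrt p-t$ has probability at most $e^{-t^2/2}$.

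We also use the projection inequality of \cite{NTZ}. Let $\mathcal C$ be compact and convex, let $S\in m\mathcal C$, and let $\widehat S$ be the projection of $S+\tau G$ onto $m\mathcal C$. Optimality gives $\ip{S+\tau G-\widehat S}{S-\widehat S}\le0$, so
\begin{equation}\label{eq:proj}
\fro{\widehat S-S}^2\le\tau\ip G{\widehat S-S}\le2m\tau\sup_{U\in\mathcal C}|\ip GU| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:range}]
We may assume $r<d$.

\emph{Denoising.} Taking $X=x_ix_i^\top$ and $N=z_iz_i^\top$ in \eqref{eq:K} shows that $a_iz_i^\top\in\mathcal K$. Hence $S\in m\mathcal K$. Now let $U\in\mathcal K$ have witnesses $X,N$, and put $M=\Phi X\Phi^\top$. Positive semidefiniteness gives $\tr(G^\top MG)-2t\ip GU+t^2\tr N\ge0$ for every real $t$. Therefore $\ip GU^2\le4\tr(G^\top MG)$. We bound the trace in two ways:
\begin{align*}
\tr(G^\top MG)&\le\|G\|^2,\\
\tr(G^\top MG)&=r\tr M+\ip X{\Phi^\top(GG^\top-rI)\Phi}\le r+s\max_{j,l}\big|\Phi_j^\top(GG^\top-rI)\Phi_l\big| .
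\end{align*}
Each term in the maximum is a sum of $r$ independent centered variables with sub-exponential norm $O(1)$. By Bernstein's inequality, the maximum has expectation at most $C(\sqrt{r\ln n}+\ln n)$. So $\E\sup_{U\in\mathcal K}|\ip GU|\le Cw$, and \eqref{eq:proj} gives $\E\fro{\widehat S-S}\le C\sqrt{m\tau w}$.

\emph{Clipping.} The variable $\|Z^\top a_i\|^2$ is distributed as $\|a_i\|^2\chi_r^2/r$. Since $(t-2)_+\le|t^2-1|$, we get $\E\fro{S-WZ}\le m\,\E|\chi^2_r/r-1|\le m\sqrt{2/r}$.

\emph{Range finding.} Let the columns of $V$ be the top $r/4$ eigenvectors of $W$, and put $W_2=W(I-VV^\top)$. Since $\tr W\le m$, we have $\|W_2\|\le4m/r$ and
\[
\E\fro{W_2Z}^2=\fro{W_2}^2\le4m^2/r .
\]
Except with probability $e^{-r/32}$, we have $\sigma_{\min}(V^\top Z)\ge1/4$. In that case $L=(V^\top Z)^+V^\top$ satisfies $\|L\|\le4$ and $(W-W_2)ZL=W-W_2$. Because $(I-P)\widehat S=0$,
\[
\fro{(I-P)W}\le\fro{W-\widehat SL}\le\fro{W_2}+4\fro{W_2Z}+4\fro{WZ-\widehat S}.
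\]
The exceptional event contributes at most $me^{-r/32}\le Cm/\sqrt r$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proj}]
For the polynomial-time bound, apply \eqref{eq:proj} to
\[
\mathcal C=\Big\{\Phi X\Phi^\top:\ X\succeq0,\ \textstyle\sum_{j,l}|X_{jl}|\le s,\ \tr(\Phi X\Phi^\top)\le1\Big\}.
\]
The supremum is at most $s\max_{j,l}|\Phi_j^\top G\Phi_l|$, whose mean is $O(s\sqrt{\ln n})$.

For the other bound, let $\mathcal C$ be the convex hull of the matrices $aa^\top$, where $a$ ranges over the profiles of valid records. These profiles lie in the unit balls of at most $n^s$ subspaces of dimension at most $s$. The norm of $G$ compressed to one such subspace has mean at most $2\sqrt s$ and is $1$-Lipschitz in $G$. Gaussian concentration and a union bound show that the expected supremum is $O(\sqrt{s\ln n})$. The projection is a semidefinite program with one block for each valid support.
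\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:priv}]
Let $f_i(\theta)=\frac12\|{\sf P}_{\Omega_i}(\Phi^\top\theta)-x_i\|^2$. This function is convex and $1$-smooth, and $a_i^{(t)}=-\nabla f_i(\Theta_i^{(t-1)})$. So, for any orthogonal projection $Q_t$,
\begin{equation}\label{eq:descent}
f_i(\Theta_i^{(t)})\le f_i(\Theta_i^{(t-1)})-\tfrac12\|Q_ta_i^{(t)}\|^2 .
\end{equation}
In particular, the residual of user $i$ always has norm at most $1$. Hence $a_i^{(t)}$ is the profile of a valid record.

Given the earlier transcript, $a_i^{(t)}$ depends only on record $i$. Each sketch $S$ thus has $\ell_2$-sensitivity at most $4$. By the Gaussian mechanism and composition \cite{BS}, the transcript satisfies $\varrho$-zero-concentrated DP with $\varrho=8T/\tau^2$. It is therefore $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP, and the first parameter is at most $\eps$. The outputs of the users other than $i$ are functions of the transcript and their own records, which gives joint DP.
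\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:util}]
Our choices of $r$ and $m$ make the right side of \eqref{eq:range} at most $\alpha^2m/(16\sqrt k)$.

\emph{Matrix completion.} All rows of $\Theta^{(T)}$ lie in the range of $Q_T$, which has dimension at most $Tr$. By \eqref{eq:descent}, $\sum_t\|Q_ta_i^{(t)}\|^2\le1$, so $\|\Theta_i^{(T)}\|\le\sqrt T$.

Fix a comparator $\Theta^*$, and let $A_t$ have rows $a_i^{(t)}$. By \eqref{eq:descent}, convexity, and the identity $\Theta^{(t-1)}(I-Q_t)=0$,
\begin{align*}
m\big(\widehat F(\Theta^{(t)})-\widehat F(\Theta^*)\big)
&\le\ip{A_t}{\Theta^*-\Theta^{(t-1)}}-\tfrac12\fro{A_tQ_t}^2\\
&=\tfrac12\fro{\Theta^{(t-1)}-\Theta^*}^2-\tfrac12\fro{\Theta^{(t)}-\Theta^*}^2+\ip{A_t(I-Q_t)}{\Theta^*}.
\end{align*}
Let $\Pi^*$ project onto the row space of $\Theta^*$. The square of the last term is at most
\[
m\,\fro{A_t(I-Q_t)\Pi^*}^2\le m\sqrt k\,\fro{(I-P_t)A_t^\top A_t}.
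\]
So that term has expectation at most $\alpha m/4$. The risk is nonincreasing in $t$. Summing over $t$ gives excess error at most $1/(2T)+\alpha/4\le\alpha$.

\emph{Low-rank approximation.} Run Algorithm \ref{alg:range} once. Publish $PWP$, written in an orthonormal basis of the range of $P$, with $\mathcal N(0,\tau^2)$ noise in each entry. Symmetrize the result, and let $\Pi$ project onto its top $k$ eigenvectors (take $\Pi=P$ if $P$ has rank below $k$). User $i$ outputs $\Pi a_i$. There are $2\le T$ noisy releases, each of sensitivity at most $4$, so privacy follows as before.

Let $\Pi^*$ now be the best rank-$k$ projection. Since $\fro{W-PWP}\le2\fro{(I-P)W}$, the expected excess squared error is
\[
\E\ip{\Pi^*-\Pi}W\le2\sqrt k\,\E\fro{(I-P)W}+4k\tau\sqrt{\min\{r,d\}}\le\alpha m .
\]

\emph{The other values of $w$.} The sensitivity of $W$ is at most $2$, so we may publish $W+\tau G$ in place of the sketch. If $P$ projects onto the top $r$ eigenvectors of $\widehat W$, then $\fro{(I-P)W}\le m/\sqrt r+\fro{\widehat W-W}$. Thus \eqref{eq:range} holds, and the analysis of Algorithm \ref{alg:mc} is unchanged. For low-rank approximation, the top $k$ eigenvectors of $\widehat W$ lose at most $\sqrt{2k}\,\fro{\widehat W-W}$.
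\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{The hard distribution}

Put $\mu=1/\ln k$ and $\kappa=\lfloor\sqrt k/\ln k\rfloor$. Let ${\sf GS}(n_0,s)$ be the problem of distinguishing a $k\times n_0$ standard Gaussian matrix from one in which $\mu$ has been added to each entry of an unknown $\kappa\times s$ submatrix.

\begin{lemma}[\cite{MW,BBH}]\label{lem:gs}
Under Conjecture \ref{conj:bpc}, ${\sf GS}(s^2k,s)$ is hard. Under Conjecture \ref{conj:pc}, ${\sf GS}(k,\kappa)$ is hard.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the density of $\mathcal N(t,1)$. Replace each $1$ in the binary matrix by a sample from $\varphi_\mu$. Replace each $0$ by a sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. A fair bit is mapped to within total variation distance $e^{-\Omega(\ln^2k)}$ of $\mathcal N(0,1)$, which proves the first claim.

For the second, the biclustering reduction of \cite{BBH} maps planted clique, with total variation error $o(1)$, to the $k\times k$ Gaussian problem with a $\kappa\times\kappa$ submatrix of mean $\Theta(1/\sqrt{\ln k})$. Adding noise and rescaling lowers the mean to $\mu$.
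\end{proof}

The distribution has parameters $D\ge\max\{k,s\}$, $n_0\ge s$ and $0<\lambda\le\mu\sqrt\kappa/6$. Put
\[
\sigma=\frac{\sqrt{D/s}}\lambda,\qquad\eta=\Big(\frac\eps{kD}\Big)^4,\qquad R=\lceil\eta^{-8}\rceil ,
\]
and assume $\sigma\ge1$. An input is drawn as follows.
\begin{enumerate}
\item Draw $B\in\R^{D\times k}$ with i.i.d.\ $\mathcal N(0,1/D)$ entries.
\item A \emph{null block} is a $D\times n_0$ standard Gaussian matrix. To draw a \emph{planted block}, take a null block, a uniform unit vector $y\in\R^k$ and a uniform set of $s$ columns, and add $\lambda By$ to each of those columns.
\item Independently given $B$, each user $i$ gets $R$ blocks. One of them, at a uniform position, is planted, with vector $y_i$ and column set $\Omega_i$. The others are null. Her ratings are $x_i=\mathbf 1_{\Omega_i}/\sqrt s$.
\item Concatenate all the blocks, divide by $4\sqrt D$, and append $d-D$ zero rows to obtain $\Phi$.
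\end{enumerate}
The number of items is $n=mRn_0$, which is polynomial in $k$. We ignore the zero rows from now on. Summing the planted columns of user $i$ gives
\begin{equation}\label{eq:profile}
a_i=\frac{b_i}{4\sigma},\qquad b_i=By_i+\sigma g_i ,
\end{equation}
where the $g_i\sim\mathcal N(0,I/D)$ are independent of each other, of $B$ and of all the $y_j$. Let $Y$ and $G$ be the matrices with rows $y_i$ and $g_i$.

With probability $1-e^{-\Omega(k)}$, all of the following hold: $\|B\|\le3$; every $\|By_i\|\le3/2$; the Gaussian part of the columns in each $\Omega_i$ has spectral norm at most $\frac52\sqrt D$; and every other column has norm at most $4\sqrt D$. The input is then valid. We extend any algorithm to all inputs by first zeroing the columns of $\Phi$ with norm above $1$, and then emptying the invalid records. This preserves privacy, and the exceptional event contributes $o(1)$ to each expectation in which we discard it.

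\subsection{Two fingerprinting lemmas}

The first lemma says that an estimate of $B$ must correlate with the noise of the users. It holds for every algorithm.

\begin{lemma}\label{lem:score}
Let $H_0\in\R^{D\times k}$ and $M\in\R^{D\times D}$ be bounded, possibly randomized, functions of the input and of $Y$. Put $H=H_0+MB$. Then
\[
\sum_{i=1}^m\E\big[g_i^\top Hy_i\big]=\sigma\,\E\Big[\ip HB-\frac kD\tr M\Big].
\]
\end{lemma}

\begin{proof}
The planted columns of user $i$ are i.i.d.\ Gaussian vectors with mean $\lambda By_i$, so their sum is sufficient for that mean. Given the input, $Y$ and the random coins, the matrix $B$ therefore has density
\[
p(B)\propto\exp\Big(-\frac D2\fro B^2-\frac D{2\sigma^2}\sum_i\|b_i-By_i\|^2\Big).
\]
Its score is $\nabla\ln p=-DB+\frac D\sigma\sum_ig_iy_i^\top$. The map $B\mapsto H_0+MB$ has divergence $k\tr M$. Integration by parts gives $\E[k\tr M+\ip H{\nabla\ln p}]=0$, which is the claim.
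\end{proof}

The second lemma says that an \emph{efficient} private algorithm cannot produce much correlation. Privacy alone does not imply this, because $\Phi$ still depends on $g_i$ and $y_i$ after record $i$ is removed.

\begin{lemma}\label{lem:sound}
Suppose ${\sf GS}(n_0,s)$ is hard, and run a polynomial-time $(\eps,\delta)$-joint DP algorithm on the hard distribution. Let $H_i\in\R^{D\times k}$ be computed in polynomial time from $i$, $B$, $(y_j)_{j\ne i}$ and the outputs of the users other than $i$. Suppose $\fro{H_i}\le1$ always. Then, for infinitely many $k$,
\[
\frac1m\sum_{i=1}^m\E\big[g_i^\top H_iy_i\big]\le\frac{3\eps}{\sqrt{kD}}+2\delta .
\]
\end{lemma}

\begin{proof}
Let $i$ be uniform in $[m]$, and write $\omega=(i,B)$. Let $H'$ be computed in the same way as $H_i$, but with record $i$ replaced by the empty record and $\Phi$ unchanged. Put $\zeta=g_i^\top H_iy_i$ and $\zeta'=g_i^\top H'y_i$.

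\emph{Step 1: Removing the record.} Condition on everything except the coins of the algorithm. Both $|\zeta|$ and $|\zeta'|$ are at most $\|g_i\|$. Apply joint DP to the positive and negative parts of $\zeta$, and then average. Since $\E\|g_i\|\le1$ and $e^\eps-1\le2\eps$, this gives
\begin{equation}\label{eq:dp}
\E\zeta\le\E\zeta'+2\eps\sqrt{\E\zeta'^2}+2\delta .
\end{equation}

\emph{Step 2: A null block has little influence.} Let $\Psi=(H',H'\otimes H')$, viewed as a vector. Then $\|\Psi\|^2\le2$. For a $D\times n_0$ matrix $X$, let $\psi(\omega,X)$ be the mean of $\Psi$ given $\omega$ when $X$ is used in place of the planted block of user $i$. The mean is over the position of that block, her other $R-1$ blocks, all the other users, and the coins. Given $(\omega,X)$, this experiment can be simulated in polynomial time, because it does not use $y_i$ or $\Omega_i$. Let $\bar\psi(\omega)$ be the mean of $\psi(\omega,X)$ over a null block $X$, and put
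\[
\Delta(\omega,X)=\|\psi(\omega,X)-\bar\psi(\omega)\|\le3 .
\]

Fix $\omega$, and let all $R$ blocks $X_1,\dots,X_R$ of user $i$ be null. Put $u_l(X_l)=\E[\Psi\mid X_l]-\E\Psi$. These are the projections of $\Psi$ onto $R$ mutually orthogonal subspaces of $L^2$, so $\sum_l\E\|u_l\|^2\le2$. Moreover, $\psi(\omega,X)-\bar\psi(\omega)=\frac1R\sum_lu_l(X)$. By convexity,
\begin{equation}\label{eq:null}
\E_{X\text{ null}}\,\Delta^2\le2/R\le2\eta^8 .
\end{equation}

\emph{Step 3: A planted block has little influence.} We claim that for infinitely many $k$,
\begin{equation}\label{eq:planted}
\E_{\omega,\ X\text{ planted}}\,\Delta\le12\eta .
\end{equation}
Suppose not. Then for all large $k$, a planted block has $\Delta>3\eta$ with probability at least $3\eta$. We construct a test for ${\sf GS}(n_0,s)$. On input $M_0$, one \emph{trial} proceeds as follows, where $N'$ and $N''$ are fresh standard Gaussian matrices.
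\begin{enumerate}
\item Put $M_1=\frac12M_0+\frac{\sqrt3}2N'$. Multiply $M_1$ on the left by a uniform orthogonal matrix and permute its columns uniformly, obtaining $M_2$.
\item Draw $\omega=(i,B)$, and reject if $\|B\|>3$. Otherwise, with $c=2\lambda/(\mu\sqrt\kappa)\le1/3$, put
\[
X=cBM_2+(I-c^2BB^\top)^{1/2}N''.
\]
\item Estimate $\psi(\omega,X)$ and $\bar\psi(\omega)$ from $\lceil4\eta^{-8}\rceil$ simulations each. Accept if the two estimates are more than $2\eta$ apart.
\end{enumerate}
By Chebyshev's inequality, the estimated distance is within $\eta$ of $\Delta$ except with probability $\eta^6$. The test runs $\lceil\eta^{-4}\rceil$ trials with independent coins and accepts if any trial does. It takes polynomial time.

If $M_0$ is standard Gaussian, then $X$ is a null block. By \eqref{eq:null}, one trial accepts with probability at most $3\eta^6$. So the test accepts with probability $O(\eta^2)$.

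Now let $M_0$ be a standard Gaussian matrix $N_0$ with $\mu$ added on a fixed $\kappa\times s$ submatrix. Then $M_2$ is a standard Gaussian matrix with $\frac12\mu\sqrt\kappa\,y$ added to $s$ uniform columns, where $y$ is a uniform unit vector. Hence $X$ is a planted block for $B$. One trial accepts with probability at least $3\eta-\eta^6-e^{-\Omega(k)}\ge\eta$.

The trials share $N_0$, so we must show that most values of $N_0$ are good. Put $N_1=\frac12N_0+\frac{\sqrt3}2N'$, and let $q(N_1)\in[0,1]$ be the probability that a trial accepts given $N_1$. Borell's reverse hypercontractive inequality \cite{Bor} states that, for standard Gaussian vectors $N_0,N_1$ with correlation $1/2$ and nonnegative functions $h,q$,
\[
\E[h(N_0)q(N_1)]\ge\big(\E\sqrt h\big)^2\big(\E\sqrt q\big)^2 .
\]
Let $h$ be the indicator of the event $E=\{\E[q(N_1)\mid N_0]<\eta^3\}$. Since $\E\sqrt q\ge\E q\ge\eta$, we get $\eta^3\Pr[E]\ge\eta^2\Pr[E]^2$. Thus $\Pr[E]\le\eta$. Outside $E$, some trial accepts with probability at least $1-e^{-1/\eta}$. Both errors of the test therefore tend to zero, a contradiction. This proves \eqref{eq:planted}.

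\emph{Step 4: The moments of $\zeta'$.} Let $X$ be the planted block of user $i$, and put $U=g_iy_i^\top$. Then $\zeta'=\ip{H'}U$ and $\zeta'^2=\ip{H'\otimes H'}{U\otimes U}$. Given $(\omega,X)$, the matrix $H'$ is independent of $U$. So in $\E\zeta'$ and $\E\zeta'^2$ we may replace $H'$ and $H'\otimes H'$ by the two components of $\psi(\omega,X)$.

Next replace $\psi(\omega,X)$ by $\bar\psi(\omega)$. By \eqref{eq:planted}, $\E\Delta^2\le36\eta$. Also $\E\|g_i\|^4\le3$. By Cauchy--Schwarz, each of the two expectations changes by at most $11\sqrt\eta$.

Finally, $U$ is independent of $\omega$, and its entries are centered and uncorrelated, with variance $1/(kD)$. The second component of $\bar\psi$ has trace at most $1$. Therefore
\[
\E\zeta'\le11\sqrt\eta,\qquad\E\zeta'^2\le\frac1{kD}+11\sqrt\eta .
\]
Since $\sqrt\eta=\eps^2/(kD)^2$, substituting in \eqref{eq:dp} proves the lemma.
\end{proof}

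\subsection{Proof of Theorem \ref{thm:hard}}\label{app:main}

Take $n_0=s^2k$ and $\lambda=\sqrt{D/s}$, so that $\sigma=1$. For large $k$ we have $D\ge\max\{k,s\}$ and $\lambda^2\le\sqrt k/(40\ln^3k)\le\mu^2\kappa/36$. So the hard distribution is defined, and Lemma \ref{lem:sound} applies by Lemma \ref{lem:gs}.

Suppose an algorithm as in the theorem exists. In case (b), let each user project her output onto the unit ball. This increases neither the rank nor the error. In both cases, then, the rows of $\Theta$ have norm at most $\rho$, and $\nuc\Theta\le\rho\sqrt{k'm}$.

\emph{Accuracy forces correlation.} We show that for all large $k$,
\begin{equation}\label{eq:corr}
\E\ip\Theta A\ge m/50 .
\end{equation}
In case (a), use the comparator $\Theta_i^*=By_i/\|By_i\|$. Its predictions on $\Omega_i$ equal $\frac14\|By_i\|x_i$ plus independent centered Gaussian noise of total variance $s/(16D)\le1/16$. Hence
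\[
\E\widehat F(\Theta^*)\le\tfrac12\big(\tfrac9{16}+\tfrac1{16}\big)+o(1)=\tfrac5{16}+o(1).
\]
Since $\widehat F(\Theta)\ge\frac12-\ip\Theta A/m$, we obtain \eqref{eq:corr}.

In case (b), the matrix $YB^\top/4$ has rank at most $k$ and expected squared distance $m/16$ from $A$. Also $\E\fro A^2=m/8$. From $\fro{\Theta-A}^2\ge\fro A^2-2\ip\Theta A$ we get $2\E\ip\Theta A\ge(\frac1{16}-\frac1{100}-o(1))m$, which again gives \eqref{eq:corr}.

\emph{A low-rank output cannot fit the noise.} Since $k'=o(\min\{m,D\})$,
\begin{equation}\label{eq:noise}
\E\ip\Theta G\le\rho\sqrt{k'm}\ \E\|G\|\le\rho\sqrt{k'm}\,\big(1+\sqrt{m/D}\big)=o(m).
\end{equation}

\emph{An efficient private output cannot fit the signal.} Apply Lemma \ref{lem:score} with $H_0=\sum_j\Theta_jy_j^\top$ and $M=0$. Write $H_{-i}=\sum_{j\ne i}\Theta_jy_j^\top$. Since $\|y_i\|=1$, the lemma gives
\begin{equation}\label{eq:signal}
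\E\ip\Theta{YB^\top}=\E\ip\Theta G+\sum_i\E\big[g_i^\top H_{-i}y_i\big].
\end{equation}
The rows of $\sqrt k\,Y$ are independent, isotropic and sub-Gaussian, and $m\ge k$. So $\|Y\|\le C\sqrt{m/k}$ except with probability $2e^{-k}$ \cite{Ver}. On that event, $\fro{H_{-i}}\le\Gamma:=C\rho m/\sqrt k$ for every $i$.

Let $H_i=H_{-i}/\Gamma$ if $\fro{H_{-i}}\le\Gamma$, and let $H_i=0$ otherwise. This matrix does not use the output of user $i$, so Lemma \ref{lem:sound} applies. For infinitely many $k$, the last sum in \eqref{eq:signal} is at most
\[
m\Gamma\Big(\frac{3\eps}{\sqrt{kD}}+\frac2m\Big)+o(1)=C\rho m\Big(\frac{3\eps m}{k\sqrt D}+\frac2{\sqrt k}\Big)+o(1)=o(m).
\]
Since $4A=YB^\top+G$, equations \eqref{eq:noise} and \eqref{eq:signal} give $\E\ip\Theta A\le o(m)$ along these $k$. This contradicts \eqref{eq:corr}.

\emph{General $J$.} Take $J$ independent copies of the hard distribution, on disjoint users, items and feature coordinates. The comparators above combine into one of rank at most $Jk$, so accuracy gives $\E\ip\Theta A\ge Jm/50$.

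Define an algorithm for a single copy as follows. It places its input at a uniform position among the $J$ copies, generates the others, runs the given algorithm, and returns the corresponding diagonal block of $\Theta$. This algorithm is efficient and jointly private, its rows have norm at most $\rho$, and it satisfies \eqref{eq:corr}. It also satisfies the conclusion of \eqref{eq:noise}: if $G_1,\dots,G_J$ are the noise matrices of the copies, then
\[
\tfrac1J\,\E\ip\Theta{\operatorname{diag}(G_1,\dots,G_J)}\le\rho\sqrt{k'm}\ \E\max_j\|G_j\|=o(m).
\]
The rank was used nowhere else, so we reach the same contradiction. \qed

\medskip
\emph{Proof of Remark \ref{rem:it}.} Let $k\le k'=o(\min\{m,s\})$ and $D=s$. Take $\Phi=I$, $\Omega_i=[s]$ and $x_i=(By_i+g_i)/4$. Here $\widehat F(\Theta)=\fro{\Theta-A}^2/(2m)$, so the computation in case (b) gives \eqref{eq:corr} for both problems. Lemma \ref{lem:score} is unchanged. In Lemma \ref{lem:sound}, the matrix $H'$ is now exactly independent of $(g_i,y_i)$, so \eqref{eq:dp} gives the conclusion for every jointly private algorithm. The proof above rules out $m=o(k\sqrt s/\eps)$, and $J$ copies extend this to larger ranks. \qed

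\subsection{Proof of Theorem \ref{thm:cov}}

Take $D=n_0=k$, $s=\kappa$ and $\lambda=\mu\sqrt\kappa/6$. Then $\sigma=(6+o(1))\ln^2k$, and Lemma \ref{lem:sound} applies by the second part of Lemma \ref{lem:gs}. By \eqref{eq:profile},
\[
\E[W\mid B]=\frac m{16\sigma^2k}\big(BB^\top+\sigma^2I\big),\qquad\E\fro{W-\E[W\mid B]}^2\le m\,\E\|a_1\|^4\le m .
\]
Suppose an algorithm as in the theorem exists. Let $M$ be the Frobenius projection of $\frac{16\sigma^2k}m\widehat W-\sigma^2I$ onto the set $\{M:0\preceq M\preceq9I\}$. This set contains $BB^\top$ when $\|B\|\le3$. Hence
\[
\E\fro{M-BB^\top}^2\le\frac{C\sigma^4k^2}{m^2}\Big(\frac{ms}{\eps\ln^8s}+m\Big)+o(1)=O\Big(\frac k{\ln k}\Big).
\]
We have $\E\tr BB^\top=k$ and $\E\fro{BB^\top}^2=2k+1$. So $\E\ip{BB^\top}{BB^\top-I}$ and $\E\fro{BB^\top-I}^2$ both equal $k+1$. Lemma \ref{lem:score} with $H_0=0$, together with Cauchy--Schwarz, gives
\[
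\sum_i\E\big[g_i^\top MBy_i\big]=\sigma\,\E\ip M{BB^\top-I}=(1+o(1))\,\sigma k .
\]
On the other hand, giving $\widehat W$ to every user satisfies joint DP. Apply Lemma \ref{lem:sound} with $H_i=MB/(27\sqrt k)$ when $\|B\|\le3$, and $H_i=0$ otherwise. For infinitely many $k$, the same sum is at most
\[
27\sqrt k\,m\Big(\frac{3\eps}k+\frac2m\Big)+o(1)=O(k).
\]
This is a contradiction, because $\sigma\to\infty$. \qed

\begin{thebibliography}{99}\small
\bibitem{BR} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In \emph{COLT}, 2013.
\bibitem{Bor} C. Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 1982.
\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020.
\bibitem{BBH} M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.
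\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{CWZ} T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem{CDMM} S. Chen, J. Ding, M. Majid, and W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.
\bibitem{CJK} S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, and L. Zhang. Private alternating least squares: Practical private matrix completion with tighter rates. In \emph{ICML}, 2021.
\bibitem{CKZS} M. Curmei, W. Krichene, L. Zhang, and M. Sundararajan. Private matrix factorization with public item features. In \emph{RecSys}, 2023.
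\bibitem{AEJL} A. d'Aspremont, L. El Ghaoui, M. Jordan, and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 2007.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. Wein, and A. Bandeira. The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Transactions on Information Theory}, 2021.
\bibitem{DNRRV} C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. In \emph{STOC}, 2009.
\bibitem{DNT} C. Dwork, A. Nikolov, and K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. arXiv:1308.1385, 2013.
\bibitem{DTTZ} C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. In \emph{STOC}, 2014.
\bibitem{GH} K. Georgiev and S. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. arXiv:2211.00724, 2022.
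\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{HS} S. Hirahara and N. Shimizu. Hardness self-amplification: Simplified, optimized, and unified. In \emph{STOC}, 2023.
\bibitem{JD} P. Jain and I. Dhillon. Provable inductive matrix completion. arXiv:1306.0626, 2013.
\bibitem{JTT} P. Jain, O. Thakkar, and A. Thakurta. Differentially private matrix completion revisited. In \emph{ICML}, 2018.
\bibitem{KPRU} M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. In \emph{ITCS}, 2014.
\bibitem{KMUW} L. Kowalczyk, T. Malkin, J. Ullman, and D. Wichs. Hardness of non-interactive differential privacy from one-way functions. In \emph{CRYPTO}, 2018.
\bibitem{KPST} S. Kumar, S. Pandey, P. Sarkar, and K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951, 2026.
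\bibitem{MW} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 2015.
\bibitem{NTZ} A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In \emph{STOC}, 2013.
\bibitem{UV} J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In \emph{TCC}, 2011.
\bibitem{Vad} S. Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
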